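# Committing Message Authentication Code over a Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang and Qin showed that a secret tag can be sent over a wiretap channel $(W_1,W_2)$ at a rate close to $H(X|Z)$, provided that $I(X;Y)>I(X;Z)$. This can exceed the secrecy capacity, because the receiver only has to verify the tag. We ask how long a secret tag can be if the transmission must also *commit* to it, so that even a dishonest sender has no input that passes verification for two tags.

Suppose that $W_1$ and $W_2$ are finite memoryless channels, that no row of $W_1$ is a mixture of its other rows, and that the dishonest sender must use $W_1$. We prove that the optimal rate is $\max_{P_X}H(X|Z)$ if the secrecy capacity is positive, and zero otherwise. The condition $I(X;Y)>I(X;Z)$ is not needed. If the dishonest sender has a better channel $W_3$, with linearly independent rows and $W_1=VW_3$, then $\max H(X|Z)$ is replaced by the secrecy capacity of $(V,W_2)$.

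In both settings, the same number is the largest min-entropy deficiency, per channel use, that a stateless reusable message authentication code can tolerate in a key of polynomial length.

## I. Introduction

A message authentication code (MAC) lets Bob check that a message comes from Alice, with whom he shares a key. Over a noiseless channel, an unbounded attacker Oscar learns about the key from the authentications he sees, and the key is soon used up [2]. Noise can prevent this. Suppose that Alice's signal $X$ reaches Bob as $Y$ through a channel $W_1$, and reaches Oscar as $Z$ through a channel $W_2$. If the secrecy capacity is positive, one key can serve for many messages [3].

Chen, Jiang and Qin [1] send the message over an insecure noiseless channel and reserve the noisy channel for its tag. They observed that Bob can compute the expected tag himself, so he only needs to test it against his channel output. Their code carries the tag at any rate below $H(X|Z)$, for an input distribution with $I(X;Y)>I(X;Z)$. They give no converse.

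It is natural to ask whether $H(X|Z)$ is the limit of anything. If Bob only has to reject a wrong tag that is fixed in advance, there is no finite limit, since secure identification codes have doubly exponentially many tags [4]. In such codes, however, one input is typically valid for a huge number of tags. In the code of [1], different tags use disjoint sets of inputs. This suggests the question that we study:

*How long can a secret tag be if every input, honest or not, is valid for at most one tag?*

The answer also determines how weak a key may be. If the key itself is sent as such a tag, then each forgery attempt tests only one guess of it.

### A. Related works

Secrecy capacity is due to Wyner [5] and to Csiszár and Körner [6]. Ahlswede and Zhang [4] found a dichotomy for secure identification: any positive secrecy capacity gives the full identification capacity. They protect a short part of the transmission with a wiretap code, and we borrow this idea.

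The closest results concern commitment. Winter, Nascimento and Imai [7] proved that a non-redundant channel has commitment capacity $\max H(X|Y)$. Our upper bound for tags follows their argument. Yadav, Mamindlapally and Budkuley [8] added an eavesdropper, with capacity results for binary symmetric channels and an authenticated two-way public channel. Cheaters with a better channel were studied in [9], [10].

Those commitments are opened by revealing the sender's input. Here that would disclose the tag to Oscar, and sending the opening in secret would cost a constant fraction of the rate. Hayashi's secure list decoding [11] has our binding condition and is opened by the message alone, but it has no eavesdropper. Binding deterministic identification codes for Gaussian channels appear in [12].

For weak keys, non-interactive authentication over a noiseless channel needs min-entropy above half the key length, even for one message [13], [14]. The reusable schemes in [1], [3] are analyzed for uniform keys.

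### B. Contribution

Let a dishonest sender reach Bob through a channel $W_3$, where $W_1=VW_3$ for some channel $V$. Write $C_s$ for secrecy capacity. We assume that the rows of $W_3$ are linearly independent, or that $W_3$ is non-redundant and $V$ is deterministic. We prove that the optimal rate of secret committing tags is
$$
C_{\rm com}=\begin{cases}C_s(V,W_2)&\text{if }C_s(W_1,W_2)>0,\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$
So once Bob has any advantage over Oscar, the noise that the forger cannot remove costs no rate.

The two rates compared in [1] correspond to the two ends of this formula. A forger with a noiseless link gives $C_s(W_1,W_2)$. A forger with Alice's channel gives $\max H(X|Z)$, where the maximum is over *all* input distributions. This rate is reached even on some channels where no input satisfies $I(X;Y)>I(X;Z)$.

The main difficulty is that, without that inequality, Bob cannot in general find Alice's codeword even when he knows the tag. Our verifier therefore decodes only a short helper message. It checks the rest of the transmission by estimating the fraction of blocks that carry a wrong label. When the rows of $W_3$ are dependent, this fraction need not be determined by the output statistics. We show that Alice can still prove its value with a certificate of arbitrarily small rate (Lemma 7).

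We then construct a reusable MAC that tolerates a key deficiency of $nR$ bits in $n$ channel uses, for any $R<C_{\rm com}$. Conversely, no stateless MAC with a key of polynomial length tolerates $nC_{\rm com}+3$ bits.

Section II gives preliminaries and Section III the model. Section IV states the coding theorem and constructs the MAC. Section V proves its security and optimality. Section VI discusses efficiency, and Section VII concludes. The coding theorem is proved in the Appendix.

## II. Preliminaries

We use the following conventions.

- Alphabets are finite and channels are memoryless. A channel is a stochastic matrix, and $VW$ is $V$ followed by $W$.
- Logarithms are binary, $h$ is the binary entropy function, and $[\ell]=\{1,\dots,\ell\}$.
- The distance between two distributions is $d(P,Q)=\frac12\sum_x|P(x)-Q(x)|$.
- The min-entropy of $K$ is $H_\infty(K)=-\log\max_kP_K(k)$. A $\kappa$-bit key has *deficiency* $\kappa-H_\infty(K)$.
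- A function of $n$ is *negligible* if it decays faster than every inverse polynomial.

The first lemma follows from Csiszár's inequality $I(K;O)\le D\log(N/D)$, where $D=2d(P_{KO},P_KP_O)$ and $K$ has an alphabet of size $N\ge4$ [15, Lemma 1]. To obtain it, pad the alphabet to size $4|\mathcal K|$ and note that $D\le4\rho$.

**Lemma 1.** *Let $K$ take values in $\mathcal K$, and let $0<\rho\le1/4$. If some $Q$ satisfies $d(P_{O|K=k},Q)\le\rho$ for all $k$, then $I(K;O)\le4\rho\log(|\mathcal K|/\rho)$.*

### A. Secrecy capacity

For channels $V:\mathcal X\to\mathcal A$ and $W:\mathcal X\to\mathcal Z$, let
$$C_s(V,W)=\max_{U\to X\to(A,Z)}\,[I(U;A)-I(U;Z)].$$
If $V$ is the identity, this equals $\max_{P_X}H(X|Z)$. Indeed, $I(U;X)-I(U;Z)=I(U;X|Z)\le H(X|Z)$, with equality at $U=X$.

We use the single-letterization step from the converse of Csiszár and Körner.

**Lemma 2** ([6]). *If $(U,S)\to X^n\to(A^n,Z^n)$ is a Markov chain, where $A^n$ and $Z^n$ are the outputs of $V$ and $W$, then*
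$$I(U;S,A^n)-I(U;S,Z^n)\le nC_s(V,W).$$

### B. Non-redundant channels

A channel is *non-redundant* if no row is a convex combination of the other rows [7]. Linear independence of the rows implies this, but is stronger. For example, four rows on three output symbols can form a convex quadrilateral.

Both properties are preserved by products of channels. For independence, this holds because rank is multiplicative. For non-redundancy, suppose that a product row is a mixture of product rows. Taking marginals shows that the mixing distribution is a point mass in each coordinate.

## III. Committing MAC for a wiretap channel: the model

**Syntax Model.** Alice's input reaches Bob through $W_1:\mathcal X\to\mathcal Y$ and Oscar through $W_2:\mathcal X\to\mathcal Z$. The two noises may be correlated. A forger reaches Bob through $W_3:\mathcal A\to\mathcal Y$. Throughout, $W_1=VW_3$ for a channel $V:\mathcal X\to\mathcal A$, so the forger can imitate Alice's channel. In [1], $W_3$ is noiseless and $V=W_1$.

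Our constructions need one of two conditions. The upper bounds need neither.

- **(A)** The rows of $W_3$ are linearly independent.
- **(B)** $W_3$ is non-redundant and $V$ is deterministic. The main example is a non-redundant $W_3=W_1$.

A *tag code* of length $n$ consists of a tag set $\mathcal T$, a randomized encoder $\mathsf{Enc}:\mathcal T\to\mathcal X^n$, and a verifier $\mathsf{Ver}:\mathcal T\times\mathcal Y^n\to\{0,1\}$. It uses no shared key.

**Definition 1.** A tag code is *$\epsilon$-committing* if the following hold.

1. **Completeness.** For each $t$, if $\mathsf{Enc}(t)$ is sent, then $\mathsf{Ver}(t,Y^n)=1$ with probability at least $1-\epsilon$.
2. **Secrecy.** Some distribution $Q$ satisfies $d(P_{Z^n|t},Q)\le\epsilon$ for all $t$.
3. **Binding.** There is a map $\tau:\mathcal A^n\to\mathcal T$ such that, for every input $a^n$ to $W_3$ and every $t\ne\tau(a^n)$, we have $\mathsf{Ver}(t,Y^n)=1$ with probability at most $\epsilon$.

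A *MAC* has a key $K\in\{0,1\}^\kappa$, where $\kappa$ is polynomially bounded in $n$. Using fresh randomness, Alice maps $(K,M)$ to $(S,X^n)$. She sends $S$ over an insecure noiseless channel and $X^n$ over the wiretap channel. From $K$ and the received pair, Bob outputs a message or rejects. Neither party keeps state. For every key and message, an undisturbed transmission must be decoded correctly except with negligible probability.

**Adversary Model.** Oscar is computationally unbounded and knows the key distribution. He adaptively interleaves two kinds of steps, and learns Bob's decision after each.

- **Type I.** He chooses $M$, sees Alice's $S$ and his output $Z^n$, and then chooses $S'$, possibly equal to $S$. Bob receives $(S',Y^n)$. Oscar succeeds if Bob outputs a message other than $M$.
- **Type II.** He sends any $\hat S$ noiselessly and any $a^n$ through $W_3$. He succeeds if Bob accepts.

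These are the attacks of [1], with the channel $W_3$ added. We also let Oscar choose $M$ and see the current $Z^n$ before he substitutes.

**Definition 2.** A MAC *tolerates deficiency* $\sigma=\sigma(n)$ if, for all key distributions of deficiency at most $\sigma$, every Oscar with polynomially many steps succeeds with negligible probability.

**Efficiency.** The *committing capacity* $C_{\rm com}$ is the supremum of $\liminf\frac1n\log|\mathcal T|$ over sequences of $\epsilon_n$-committing codes with $\epsilon_n\to0$.

## IV. Our Scheme

### A. Coding theorem

The following theorem establishes (1).

**Theorem 1.**

1. *Always $C_{\rm com}\le C_s(V,W_2)$. If $C_s(W_1,W_2)=0$, then $C_{\rm com}=0$.*
2. *Assume that $C_s(W_1,W_2)>0$ and that (A) or (B) holds. For every $0<R<C_s(V,W_2)$ and all large $n$, there is a $2^{-\Omega(n)}$-committing code with $|\mathcal T|\ge2^{nR}$.*

*Proof.* See the Appendix. ∎

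We also use an ordinary wiretap code of some positive rate, which we call the *helper code*. If $C_s(W_1,W_2)>0$, it sends $N$ bits in at most $c_0N$ channel uses for all large $N$, where $c_0$ depends only on $(W_1,W_2)$. For every message, Bob's decoding error is $2^{-\Omega(N)}$, and Oscar's output is within $2^{-\Omega(N)}$ of one fixed distribution. This is standard, and it also follows from Lemma 5 below.

### B. Construction

Keep the assumptions of Theorem 1(2). Fix $0<R<C_s(V,W_2)$ and a key length $\kappa\ge\lceil nR\rceil$. Let $K^*$ be the first $\lceil nR\rceil$ bits of $K$.

For a small constant $\delta>0$, Theorem 1 gives a committing code of length at most $(1-\delta)n$ whose tags are the values of $K^*$. The remaining channel uses hold a helper code for $2\nu$ bits, with $\nu=\Theta(n)$. Messages are polynomials over $\mathbb F_{2^\nu}$ of degree less than $2^{\nu/2}$.

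1. *Encode.* Alice draws a fresh uniform $\zeta\in\mathbb F_{2^\nu}$ and sets $S=M$. Over the wiretap channel she sends $\mathsf{Enc}(K^*)$, followed by the helper encoding of $(\zeta,M(\zeta))$.
2. *Decode.* Bob receives $M'$ and decodes the last part to $(\hat\zeta,\hat v)$. He outputs $M'$ if $M'(\hat\zeta)=\hat v$ and $\mathsf{Ver}$ accepts the first part for the tag $K^*$. Otherwise he rejects.

## V. Security Analysis

### A. Authentication Theorem

The idea is that Oscar's view can be simulated without the key. By binding, each Type II attack then amounts to one blind guess of $K^*$.

**Theorem 2.** *Assume that $C_s(W_1,W_2)>0$ and that (A) or (B) holds. The MAC above has completeness error $2^{-\Omega(n)}$. For every key distribution, an Oscar with $L$ steps succeeds with probability at most*
$$L\left(2^{-H_\infty(K^*)}+2^{-\Omega(n)}\right).$$
*In particular, the MAC tolerates deficiency $nR-\omega(\log n)$.*

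*Proof.* Let $\epsilon=2^{-\Omega(n)}$ bound all error parameters of the two codes. The completeness error is at most $2\epsilon$. For every $(K,M,\zeta)$, Oscar's output is within $2\epsilon$ of one fixed distribution $Q$.

Define an ideal game as follows. In a Type I step, $Z^n$ is drawn from $Q$, and the decision is "accept" exactly when $M'=M$. In a Type II step, the decision is "reject". Oscar never succeeds in this game, and his view is independent of $K$.

Fix the key, Oscar's coins and his view so far, and compare the next step of the two games.

*Type I.* The distributions of $Z^n$ differ by at most $2\epsilon$. The real decision departs from the ideal rule only in two cases. In the first, one of the codes fails, which has probability at most $2\epsilon$. In the second, $M'\ne M$ but $M'(\zeta)=M(\zeta)$. The pair $(\zeta,Z^n)$ is within $2\epsilon$ of an independent pair with $\zeta$ uniform, and $M'-M$ has fewer than $2^{\nu/2}$ roots. So the second case has probability at most $2\epsilon+2^{-\nu/2}$.

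*Type II.* Let $a$ be the part of Oscar's input that occupies the committing code. If $\tau(a)\ne K^*$, Bob accepts with probability at most $\epsilon$.

Now couple the games step by step. Except with probability $L(6\epsilon+2^{-\nu/2})$, they agree until the ideal game contains a Type II step with $\tau(a)=K^*$. By independence, such a step occurs with probability at most $L2^{-H_\infty(K^*)}$.

Finally, if $K$ has deficiency at most $\sigma$, then $H_\infty(K^*)\ge nR-\sigma$. ∎

### B. Converse Theorem

A longer key or a different use of the noiseless channel cannot improve the tolerated rate. To show this, we group the keys into clusters by the ball-growing argument of Awerbuch [16]. Oscar can learn the cluster by listening. Within a cluster, a session tells him almost nothing, so Lemma 2 limits how much it can tell Bob.

**Theorem 3.** *For every MAC as in Section III and all large $n$, there is a key distribution of deficiency at most $nC_s(V,W_2)+3$ under which Oscar succeeds with probability at least $1/3$. He listens to polynomially many sessions and makes one Type II attack. If $C_s(W_1,W_2)=0$, he can do this under the uniform key distribution.*

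*Proof.* Let $\epsilon$ be the completeness error. Let $M$ be uniform, and let $P_k$ be the distribution of $O=(M,S,Z^n)$ under key $k$. Put
$$\rho=\frac1{n(\kappa+1)^2},\qquad \delta=\frac{\rho}{\kappa+1}.$$

*Forming the clusters.* Pick a remaining key $k_0$, and let $B_i$ be the set of remaining keys $k$ with $d(P_k,P_{k_0})\le i\delta$. There are only $2^\kappa$ keys, so $|B_{i+1}|\le2|B_i|$ for some $0\le i\le\kappa$. Declare $B_i$ a cluster, remove $B_{i+1}$, and repeat.

The clusters contain at least half of all keys. Each has radius at most $\rho$, and keys in different clusters are more than $\delta$ apart.

*Learning the cluster.* Oscar observes $N=\lceil2(\kappa+n)/\delta^2\rceil$ independent copies of $O$ and selects the most likely clustered key. If $d(P_k,P_{k'})>\delta$, then
$$\sum_o\sqrt{P_k(o)P_{k'}(o)}\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}.$$
By the Bhattacharyya bound, he identifies the cluster of any clustered key except with probability $2^\kappa e^{-N\delta^2/2}\le e^{-n}$.

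*Choosing the key distribution.* Let $K$ be uniform on a cluster $B$. Lemma 1 gives
$$I(K;O)\le\iota:=4\rho\,(\kappa+\log(1/\rho))=o(1).$$
Realize $W_1$ as $X^n\to A^n\to Y^n$, through $V$ and then $W_3$. By Lemma 2,
$$I(K;M,S,A^n)\le nC_s(V,W_2)+\iota.$$

Let $\mathcal L(m,s,a^n)$ be the set of keys in $B$ under which the Type II attack $(s,a^n)$ makes Bob output $m$ with probability at least $1/2$. By completeness, $K\notin\mathcal L(M,S,A^n)$ with probability at most $2\epsilon$. Fano's inequality for lists gives
$$H(K|M,S,A^n)\le1+2\epsilon\kappa+\log\max|\mathcal L|.$$
For large $n$ we have $\iota+2\epsilon\kappa\le1$. Hence the largest list has at least $|B|2^{-nC_s(V,W_2)-2}$ keys.

Choose a largest list in each cluster, and make the key uniform on their union. Its deficiency is at most $nC_s(V,W_2)+3$. Oscar learns the cluster and sends the attack belonging to its chosen list. He succeeds with probability at least $(1-e^{-n})/2$.

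*The case $C_s(W_1,W_2)=0$.* For $K$ uniform on $B$, Lemma 2 now gives $I(K;M,S,Y^n)\le\iota$. By Pinsker's inequality, $K$ and $(M,S,Y^n)$ are within $o(1)$ of being independent.

Oscar picks an independent uniform key from $B$, encodes a uniform message, passes the codeword through $V$, and sends the result. Bob outputs that message with probability $1-o(1)$. A uniform key is clustered with probability at least $1/2$, so Oscar succeeds with probability at least $1/2-o(1)$. ∎

*Remark.* These attacks do not rely on replay. If the message set $\mathcal M$ has superpolynomial size, the forged message is new except with probability at most $N/|\mathcal M|+e^{-n}$.

## VI. Efficiency

The three theorems combine as follows.

**Corollary 1.** *Under (A) or (B), $C_{\rm com}$ is given by (1). If it is positive, it is the supremum of the numbers $R$ for which some MAC tolerates deficiency $nR$. If it is zero, no MAC is secure even with a uniform key.*

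### A. Comparison with earlier schemes

Let $W_1,W_2,W_3$ be binary symmetric channels with crossover probabilities $p,q,r$, where $0\le r\le p<q\le1/2$. Then
$$C_{\rm com}=h(q)-h\!\left(\frac{p-r}{1-2r}\right).$$
At $r=0$ this is the secrecy capacity $h(q)-h(p)$. At $r=p$ it is the rate $h(q)$ of [1], now with binding and a matching converse. For $p=0.1$ and $q=0.11$, these rates are about $0.03$ and $0.50$.

Next let $W_3=W_1$ be binary symmetric with crossover probability $0<p<1/2$, and let $W_2$ erase with probability $e$. It is known [17] that $C_s(W_1,W_2)>0$ exactly when $e>4p(1-p)$. It is also known that some input has $I(X;Y)>I(X;Z)$ exactly when $e>h(p)$. Since $\max H(X|Z)=e$, we obtain the following comparison.

| Erasure probability | Tag rate in [1] | $C_{\rm com}$ |
|---|---|---|
| $e\le4p(1-p)$ | not applicable | $0$ |
| $4p(1-p)<e\le h(p)$ | not applicable | $e$ |
| $e>h(p)$ | $e$ | $e$ |

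At $e=4p(1-p)$ the committing capacity jumps, although the secrecy capacity rises continuously from zero.

### B. Realization of our MAC

The committing code uses two binary linear codes, tables of constant size, and the helper code. Given these, encoding and verification take $O(n^2)$ operations apart from the helper code. Any wiretap code with the guarantees stated in Section IV can serve as the helper, however small its rate. The constants depend on the channels and on the gap to capacity, and we have not optimized them.

## VII. Conclusion

Under conditions (A) or (B), we determined how long a secret tag a noisy transmission can commit to. The same rate measures how much entropy a reusable key may lack. When the forger shares Alice's non-redundant channel, this rate is $\max H(X|Z)$ as soon as the secrecy capacity is positive. Outside (A) and (B) our upper bounds remain valid, but the exact capacity is open when $C_s(W_1,W_2)>0$.

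## Appendix

This appendix proves Theorem 1.

### A. Preparation

We first build a wiretap code for $(V,W_2)$ from blocks of constant length. The ingredients are standard. The inner code comes from random coding and a Chernoff bound, as in [7], [15]. The outer code is a coset code [18]. They are joined by treating a weak leak as a rare disclosure, as in [19].

**Lemma 3.** *Let $0<R<C_s(V,W_2)$ and $0<\eta<1$. There are integers $b$ and $k\ge bR$, distributions $P_u$ on $\mathcal X^b$ indexed by labels $u\in\mathbb F_2^k$, and a map $g:\mathcal A^b\to\mathbb F_2^k$ with these properties.*

1. *If the input of $V$ has distribution $P_u$, then $g(A^b)\ne u$ with probability at most $\eta$.*
2. *$P_uW_2^b=(1-\eta)Q_*+\eta Q_u$ for distributions $Q_*$ and $Q_u$, where $Q_*$ does not depend on $u$.*

*Proof.* Choose $U$ and $\delta>0$ with $I(U;A)-I(U;Z)>R+3\delta$. Put $k=\lceil bR\rceil$ and $J=\lceil2^{b(I(U;Z)+2\delta)}\rceil$. For each of $2^{k+1}$ provisional labels $u$, draw words $v_{u1},\dots,v_{uJ}$ independently from $P_U^b$. To sample from $P_u$, choose one of these words uniformly and pass it through $P_{X|U}$.

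The limiting rate of the whole codebook is below $I(U;A)$. By the random coding theorem, with probability tending to one as $b\to\infty$, its average decoding error is at most $\eta/2$. At least $2^k$ labels then satisfy property 1.

For property 2, define
$$w(z|v)=P^b_{Z|U}(z|v)\,\mathbf 1\!\left[P^b_{Z|U}(z|v)\le2^{b(I(U;Z)+\delta)}P_Z^b(z)\right]$$
and $\theta(z)=E\,w(z|U^b)\le P_Z^b(z)$. The law of large numbers gives $\sum_z\theta(z)\to1$. Call $z$ *good* if $\theta(z)>P_Z^b(z)/2$. Every other $z$ has $\theta(z)\le P^b_Z(z)-\theta(z)$, so the good $z$ carry $\theta$-mass $1-o(1)$.

For good $z$ we have $0\le w(z|v)\le2^{b(I(U;Z)+\delta)+1}\theta(z)$. The Chernoff bound gives
$$P\Big(\frac1J\sum_jw(z|v_{uj})<(1-\eta/2)\theta(z)\Big)\le\exp(-\eta^22^{b\delta}/16).$$
There are only exponentially many pairs $(u,z)$. Hence, with probability tending to one,
$$\sum_z\min_u(P_uW_2^b)(z)\ge1-\eta.$$
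Let $Q_*$ be this minimum, normalized, and keep $2^k$ labels that satisfy property 1. ∎

**Lemma 4.** *Let $0<\gamma<1/4$ and $0<\Delta<1/2$, with $h(\Delta)<\gamma$. For large $m$ and $r=\lceil\gamma m\rceil$, there are binary linear codes $C_2\subset C_1\subset\mathbb F_2^m$, of dimensions $r$ and $m-r$, such that $C_1$ and $C_2^\perp$ both have minimum distance greater than $\Delta m$.*

*Proof.* Choose the nested pair uniformly. Each of $C_1$ and $C_2^\perp$ is a uniform subspace of codimension $r$, so it contains a given nonzero vector with probability at most $2^{-r}$. At most $2^{mh(\Delta)}$ vectors have weight at most $\Delta m$. The union bound finishes the proof. ∎

Let $\mathcal C_i$ be the space of $m\times k$ binary matrices whose columns lie in $C_i$. We read the rows of such a matrix as labels. Lemma 4 gives two properties.

- **(O1)** Distinct elements of $\mathcal C_1$ differ in more than $\Delta m$ rows.
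- **(O2)** Any set of at most $\Delta m$ rows of a uniform element of $\mathcal C_2$ is uniformly distributed.

Choose a subspace $\mathcal T$ with $\mathcal C_1=\mathcal T\oplus\mathcal C_2$, so that $\log|\mathcal T|=k(m-2r)$. Use the inner code of Lemma 3 with $\eta=\Delta/10$.

The *body* of a tag $t\in\mathcal T$ is generated as follows. Draw a uniform mask $\mu\in\mathcal C_2$, and let $u_1,\dots,u_m$ be the rows of $t+\mu$. Then draw $m$ blocks independently from $P_{u_1},\dots,P_{u_m}$.

**Lemma 5.** *For every $t$, the output of the body through $W_2$ is within $2^{-\Omega(m)}$ of a fixed distribution. From its output through $V$, one can recover $t$ except with probability $2^{-\Omega(m)}$.*

*Proof.* By Lemma 3(2), Oscar's output can be generated by marking each block independently with probability $\eta$. A marked block $j$ is drawn from $Q_{u_j}$, and an unmarked block from $Q_*$. By Hoeffding's inequality, at most $\Delta m$ blocks are marked, except with probability $2^{-\Omega(m)}$. Given such a marked set, its labels are uniform by (O2), so the output distribution does not depend on $t$.

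Similarly, $g$ recovers all but at most $\Delta m/2$ labels, except with probability $2^{-\Omega(m)}$. By (O1), these determine $t+\mu$ and hence $t$. ∎

Applying this construction to $W_1$ in place of $V$, with $R=C_s(W_1,W_2)/2$ and $\gamma=1/8$, gives the helper code.

### B. Useful lemmas

Bob will have to estimate an average over the *inputs* of $W_3$. If its rows are dependent, different input frequencies can give the same output frequencies. The next two lemmas let Alice resolve this ambiguity.

The first is a random disperser construction in the style of Sipser [20]. It gives short certificates that a set is large. We say that a set *hits* a collection of sets if it meets every member.

**Lemma 6.** *Let $0<\alpha\le p<1$ and $0<\xi<1$. For all large $\ell$, there is a list of at most $2^{\xi\ell}$ collections of nonempty subsets of $[\ell]$ such that:*

1. *every set of size at least $p\ell$ hits some collection in the list;*
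2. *no set of size at most $(p-\alpha)\ell$ hits any collection in the list.*

*Proof.* Put $q=1-p+\alpha\le1$. Choose an integer $w$ with
$$(1-p)^w\le\tfrac12,\qquad 3\big((1-p)/q\big)^w\le\xi/4.$$
Let $N=\lceil2\ell q^{-w}\rceil\le3\ell q^{-w}$. Draw $\lfloor2^{\xi\ell}\rfloor$ independent collections. Each has $N$ independent members, and each member consists of $w$ independent uniform elements of $[\ell]$, with repetitions removed.

A set of size at most $(p-\alpha)\ell$ hits a given collection with probability at most $(1-q^w)^N\le e^{-2\ell}$. So property 2 fails with probability at most $4^\ell e^{-2\ell}\to0$.

A set of size at least $p\ell$ hits a given collection with probability at least
$$\big(1-(1-p)^w\big)^N\ge4^{-N(1-p)^w}\ge2^{-\xi\ell/2}.$$
Here we used $1-x\ge4^{-x}$ on $[0,1/2]$. So property 1 fails with probability at most $2^\ell\exp(-\lfloor2^{\xi\ell}\rfloor2^{-\xi\ell/2})\to0$. ∎

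These certificates can be checked through noise. The reason is that the statement "some input in this set equals $s$" is the vanishing of a product of nonnegative factors, and Bob can estimate that product without bias.

**Lemma 7.** *Let $W:\mathcal B\to\mathcal Y'$ be non-redundant, let $\phi:\mathcal B\to[0,1]$, and let $\beta,\xi\in(0,1)$. Write $\bar\phi(a^\ell)=\frac1\ell\sum_j\phi(a_j)$. For all large $\ell$, there are at most $2^{\xi\ell}$ functions $f_c:(\mathcal Y')^\ell\to\mathbb R$ such that:*

1. *for every $a^\ell$ and every $c$, $\;E[f_c(Y^\ell)\mid a^\ell]\ge\bar\phi(a^\ell)-\beta$;*
2. *for every $a^\ell$ there is a $c$ with $E[f_c(Y^\ell)\mid a^\ell]\le\bar\phi(a^\ell)+\beta$.*

*Proof.* Each row of $W$ is strictly separated from the convex hull of the others. Hence, for every $s\in\mathcal B$, there is a function $\psi_s:\mathcal Y'\to\mathbb R$ with
$$E[\psi_s(Y)\mid s]=0,\qquad E[\psi_s(Y)\mid s']\ge1\quad\text{for }s'\ne s.$$
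Let $J_s=\{j:a_j=s\}$. Since the channel is memoryless, $\prod_{j\in I}\psi_s(Y_j)$ has mean zero if $I$ meets $J_s$, and mean at least one otherwise.

Fix $\alpha\le\beta/|\mathcal B|$ with $1/\alpha$ a positive integer. A certificate $c$ specifies numbers $p_s\in\{0,\alpha,\dots,1-\alpha\}$ with $\sum_sp_s\le1$. For each $p_s>0$, it also specifies a collection $\mathcal F_s$ from the list of Lemma 6 with parameters $\alpha$, $p_s$ and $\xi/(2|\mathcal B|)$. If $p_s=0$, then $\mathcal F_s$ is empty. For large $\ell$, there are at most $\alpha^{-|\mathcal B|}2^{\xi\ell/2}\le2^{\xi\ell}$ certificates. Define
$$f_c(y^\ell)=\Big[1-\sum_sp_s(1-\phi(s))\Big]+\sum_s\sum_{I\in\mathcal F_s}\prod_{j\in I}\psi_s(y_j).$$
The bracket is nonnegative. With $\pi_s=|J_s|/\ell$, we also have $\bar\phi=1-\sum_s\pi_s(1-\phi(s))$.

For property 1, suppose first that some $J_s$ fails to hit $\mathcal F_s$. Then the mean of $f_c$ is at least $1\ge\bar\phi$. Otherwise, Lemma 6(2) gives $p_s\le\pi_s+\alpha$ for all $s$. The mean is then the bracket, which is at least $\bar\phi-\alpha|\mathcal B|$.

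For property 2, let $p_s$ be the largest allowed value that does not exceed $\pi_s$. By Lemma 6(1), choose each $\mathcal F_s$ so that $J_s$ hits it. The double sum has mean zero, and the bracket is at most $\bar\phi+\alpha|\mathcal B|$. ∎

### C. Proof of Theorem 1

**Proof idea.** For the converse, binding makes the tag decodable from the output of $V$.

For the construction, Alice sends the body, which is a wiretap code for $(V,W_2)$. Bob sees it through the further noise of $W_3$ and in general cannot decode it. Alice also sends the short mask and the certificates through the helper code. Given a candidate tag, Bob then knows which label each block should carry, and he estimates the fraction of wrong labels. A false helper message cannot make a wrong tag pass, by (O1) and Lemma 7(1).

**Proof.** *Part I (converse).* Consider an $\epsilon$-committing code with $0<\epsilon\le1/4$. Realize $W_1$ as $X^n\to A^n\to Y^n$. If $t$ is sent, completeness and binding give
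$$1-\epsilon\le P(\tau(A^n)=t)+\epsilon.\tag{2}$$
For a uniform tag $T$, Fano's inequality and Lemmas 1 and 2 yield
$$(1-2\epsilon)\log|\mathcal T|-1\le I(T;A^n)\le nC_s(V,W_2)+4\epsilon\log(|\mathcal T|/\epsilon).$$
Hence $C_{\rm com}\le C_s(V,W_2)$.

Now suppose that $C_s(W_1,W_2)=0$, and let $T$ be uniform on two distinct tags $t,t'$. By Lemmas 1 and 2,
$$I(T;Y^n)\le I(T;Z^n)\le4\epsilon\log(2/\epsilon).$$
But $\mathsf{Ver}(t,Y^n)=1$ with probability at least $1-\epsilon$ when $t$ is sent. By (2) and binding, this probability is at most $3\epsilon$ when $t'$ is sent. So $I(T;Y^n)\ge1-h(2\epsilon)$, which is a contradiction for small $\epsilon$. Such a code therefore has only one tag.

*Part II (construction).* Fix $0<R<C_s(V,W_2)$ and a small $\gamma>0$. Choose $\Delta$ as in Lemma 4, put $\eta=\beta=\Delta/10$, and take the inner code of Lemma 3. On $\mathcal B=\mathcal A^b\times\mathbb F_2^k$, define
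$$\phi(a,u)=\mathbf 1[g(a)\ne u].$$
Let $W$ be the channel that passes $a$ through $W_3^b$ and copies $u$.

Under (A), the rows of $W$ are independent, so some function $f$ of its output has conditional mean exactly $\phi(a,u)$. We take $\ell=1$ and use $f$ with a single, empty certificate.

Under (B), $W$ is non-redundant. We take the functions of Lemma 7, with $\xi=\gamma$ and a large fixed $\ell\ge1/\gamma$.

All these objects are fixed as $m$ grows through the multiples of $\ell$. In particular, the functions $f_c$ are bounded by a constant. Divide the $m$ blocks into groups of $\ell$.

*Encoder.* Alice generates the body of $t$, with mask $\mu$. Under (B) she knows the output of $V$. For each group $i$, she then takes the first certificate $c_i$ that satisfies Lemma 7(2) for the pairs $(a_j,u_j)$ of that group.

She sends the body, followed by the helper encoding of $(\mu,c_1,\dots,c_{m/\ell})$. This helper message has at most $kr+2\gamma m$ bits. For large $m$, we can pad it to $\lfloor4\gamma km\rfloor$ bits.

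*Verifier.* Bob decodes the helper part to $(\hat\mu,\hat c_1,\dots,\hat c_{m/\ell})$ and rejects if it is malformed. For a candidate tag $t$, let $\hat u_1,\dots,\hat u_m$ be the rows of $t+\hat\mu$. Let $Y_j$ be the $j$th received block. Bob accepts if
$$\Sigma:=\frac{\ell}{m}\sum_{i=1}^{m/\ell}f_{\hat c_i}\big((Y_j,\hat u_j)_{j\in\text{group }i}\big)\le0.3\,\Delta .$$

*Completeness.* Consider $\Sigma$ computed from the true helper message. Given $\mu$, its terms are independent, because each certificate depends only on its own group. By Lemma 3(1) and the choice of $f_{c_i}$, each term has mean at most $\eta+\beta=0.2\Delta$. Hoeffding's inequality bounds the probability of $\Sigma>0.3\Delta$ by $2^{-\Omega(m)}$. The helper decoding error adds $2^{-\Omega(m)}$.

*Secrecy.* Condition on the tag, the mask, the body and Oscar's output for the body. His output for the helper part is then still within $2^{-\Omega(m)}$ of one fixed distribution. Together with Lemma 5, this puts his whole output within $2^{-\Omega(m)}$ of a fixed product distribution.

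*Binding.* Fix any input to $W_3$, with body blocks $a_1,\dots,a_m$. By (O1), at most one element of $\mathcal C_1$ differs from $(g(a_1),\dots,g(a_m))$ in at most $\Delta m/2$ rows. Let $\tau$ be its component in $\mathcal T$, or an arbitrary tag if there is no such element.

Let $t\ne\tau$, and condition on Bob's output for the helper part. This fixes $\hat\mu$ and the $\hat c_i$. Since the input is fixed, it does not change the distribution of the received body. The element $t+\hat\mu\in\mathcal C_1$ has component $t$, so
$$\frac1m\sum_{j=1}^m\phi(a_j,\hat u_j)>\frac\Delta2.$$
By the exact mean under (A), or by Lemma 7(1) under (B), the mean of $\Sigma$ is at least $\Delta/2-\beta=0.4\Delta$. Its terms are independent and bounded. Hence Bob accepts with probability $2^{-\Omega(m)}$, uniformly over the input and $t$.

*Rate.* The length is at most $bm+4c_0\gamma km$, so the rate is at least
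$$\frac{k(m-2r)}{bm+4c_0\gamma km}\;\longrightarrow\;\frac{1-2\gamma}{b/k+4c_0\gamma}\;\ge\;\frac{1-2\gamma}{1/R+4c_0\gamma}.$$
The constant $c_0$ does not depend on $\gamma$, so the right side tends to $R$ as $\gamma\to0$. For a general length $n$, take the largest multiple $m$ of $\ell$ with $bm+4c_0\gamma km\le n$, and pad with a fixed symbol that Bob ignores. Since $R<C_s(V,W_2)$ was arbitrary, the theorem follows. ∎

## References

[1] D. Chen, S. Jiang and Z. Qin, "Message authentication code over a wiretap channel," arXiv:1310.3902, 2013.

[2] U. Maurer, "Authentication theory and hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[3] L. Lai, H. El Gamal and H. V. Poor, "Authentication over noisy channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] R. Ahlswede and Z. Zhang, "New directions in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

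[5] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[6] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[7] A. Winter, A. C. A. Nascimento and H. Imai, "Commitment capacity of discrete memoryless channels," arXiv:cs/0304014, 2003.

[8] A. K. Yadav, M. Mamindlapally and A. J. Budkuley, "Wiretapped commitment over binary channels," arXiv:2406.13608, 2024.

[9] I. Damgård, J. Kilian and L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions," *EUROCRYPT*, 1999.

[10] C. Crépeau, R. Dowsley and A. C. A. Nascimento, "On the commitment capacity of unfair noisy channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] M. Hayashi, "Secure list decoding and its application to bit-string commitment," arXiv:2103.11548, 2021.

[12] P. Colomer, C. Deppe, H. Boche and A. Winter, "Commitment over Gaussian channels with deterministic identification codes," arXiv:2610.12413, 2026.

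[13] Y. Dodis and J. Spencer, "On the (non)universality of the one-time pad," *FOCS*, 2002.

[14] Y. Dodis and D. Wichs, "Non-malleable extractors and symmetric key cryptography from weak secrets," *STOC*, 2009.

[15] I. Csiszár, "Almost independence and secrecy capacity," *Probl. Inf. Transm.*, vol. 32, 1996.

[16] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[17] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs. Tech. J.*, vol. 63, 1984.

[19] A. Duc, S. Dziembowski and S. Faust, "Unifying leakage models: from probing attacks to noisy leakage," *EUROCRYPT*, 2014.

[20] M. Sipser, "Expanders, randomness, or time versus space," *J. Comput. Syst. Sci.*, vol. 36, 1988.
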